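# The least repair of interpolation in first-order tense logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order modal and tense logics with constant domains typically lack Craig interpolation and Beth definability, and hybrid logic restores both. We determine how much of it is needed. Over any class of frames, an extension of first-order tense logic which is closed under its connectives and has interpolation, or merely the local Beth property, expresses all tense formulas enriched with the binder ↓ and the satisfaction operator @. Over elementary classes closed under bisimulation products, including those of the modal cube, these two operators suffice, without nominals or identity of instants. There they form the least repair. Over elementary classes of strict linear orders the least repair is instead the nominal-free part of hybrid tense logic with temporal definite descriptions. Over all frames, and over rational time, the number of tense variables needed in interpolants has no computable bound.

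## 1 Introduction

Hybrid logic extends modal and tense languages with devices that do two different jobs. The first is to store an instant and return to it. It is done by the binder $\downarrow$ and the satisfaction operator $@$, which in this role go back to the work of Vlach (1973) and Cresswell (1990) on "now" and "then". The second is to recognise an instant. It is done by nominals and tense variables used as formulas. The temporal definite descriptions of Indrzejczak and Zawidzki (2024), such as "the moment at which $\varphi$ holds", belong to this second group.

One of the main arguments for this machinery concerns interpolation. Fine (1979) showed that Craig interpolation and Beth definability fail in the constant-domain quantified modal logics between $\mathsf K$ and $\mathsf{S5}$. Fitting (2002) recovered a form of interpolation for $\mathsf{S5}$ with propositional quantifiers. Areces, Blackburn, and Marx (2003) and Blackburn and Marx (2003) recovered it by hybridisation, and Indrzejczak and Zawidzki (2024) added descriptions. These results show that certain extensions are sufficient. They do not say whether a weaker or altogether different extension would do.

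In this paper we answer that question for constant domains. Call an extension of first-order tense logic a *repair* if it is closed under the tense-logical connectives and renaming, and has interpolation or the local Beth property. We do not assume that it is compact, axiomatisable, or first-order definable. Let $\mathsf{VL}$, for Vlach logic, be first-order tense logic with $\downarrow$ and $@$ alone. We prove the following.

1. Over every class of frames, every repair contains $\mathsf{VL}$ (Theorem 6).
2. Over elementary classes closed under bisimulation products, $\mathsf{VL}$ has interpolation, so it is the least repair (Theorems 3 and 7). This covers the modal cube, in particular quantified $\mathsf{S5}$. Without the past operator, the analogous result holds for interpolation among first-order definable extensions (Theorem 11).
3. Over elementary classes of strict linear orders, the least repair is the nominal-free part of the logic of Indrzejczak and Zawidzki (Theorem 9).
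4. Over all frames, over rational time, and for $\mathsf{S5}$, interpolants need more tense variables than any computable bound allows, and the one-variable fragment has no effectively presented decidable repair (Theorem 13 and Corollary 8).

The closest earlier work is that of ten Cate (2005) on propositional languages. He proved that the least interpolating extension of basic hybrid logic is obtained by adding $\downarrow$, and that of modal logic with the difference operator is first-order logic. Related results are due to Gheerbrant and ten Cate (2009) and ten Cate and Comer (2024). We borrow the idea of marking the current point with a fresh symbol and then eliminating the symbol.

In ten Cate's setting the base language can already force a mark to hold at a single point. Over arbitrary frames first-order tense logic cannot, and neither can $\mathsf{VL}$. Our main construction replaces uniqueness by indistinguishability up to a given depth. It then uses the Beth property repeatedly to increase that depth.

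Section 2 introduces the languages. Section 3 proves interpolation for $\mathsf{VL}$, and Section 4 proves minimality. Section 5 deals with the number of tense variables. We close with open problems.

## 2 Preliminaries

We use individual variables $x,y,\dots$, tense variables $\mathbf x,\mathbf y,\dots$, and infinitely many predicates of each arity. Predicates of arity $0$ are *letters*, and a *signature* is a finite set of predicates. Rigid individual constants are treated as free variables. The formulas of $\mathsf{VL}$ are given by

$$\varphi::=\bot\mid R(\bar x)\mid x=y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x\varphi\mid\mathsf F\varphi\mid\mathsf P\varphi\mid{\downarrow_{\mathbf x}}\varphi\mid @_{\mathbf x}\varphi .$$

Note that a tense variable is not a formula. We write $\mathsf G,\mathsf H$ for the duals of $\mathsf F,\mathsf P$. The *depth* of a formula is the nesting depth of $\mathsf F$ and $\mathsf P$ in it. A formula is *closed* if it has no free tense variables. When comparing logics we consider closed formulas only.

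A *model* $M$ consists of a frame $(T,\prec)$, a non-empty domain $D$, and an extension over $D$ for each predicate at each instant. The first-order clauses are standard, and:

- $M,t,v\models\mathsf F\varphi$ iff $M,s,v\models\varphi$ for some $s$ with $t\prec s$;
- $M,t,v\models\mathsf P\varphi$ iff $M,s,v\models\varphi$ for some $s$ with $s\prec t$;
- $M,t,v\models{\downarrow_{\mathbf x}}\varphi$ iff $M,t,v[\mathbf x\mapsto t]\models\varphi$;
- $M,t,v\models @_{\mathbf x}\varphi$ iff $M,v(\mathbf x),v\models\varphi$.

We need three further languages.

- $\mathsf{TL}$, first-order tense logic, is $\mathsf{VL}$ without $\downarrow$ and $@$.
- $\mathsf{HL}_\iota$ is the language of Indrzejczak and Zawidzki (2024). It adds nominals, tense variables as formulas, predicate abstracts, Russellian descriptions of objects, and temporal descriptions $\iota\mathbf x\varphi$. The last is true at $t$ iff $t$ is the only instant satisfying ${\downarrow_{\mathbf x}}\varphi$. Nominals and temporal descriptions may also be subscripts of $@$. We write $\iota\varphi$ when $\mathbf x$ does not occur in $\varphi$.
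- $\mathsf{FO}$ consists of the two-sorted first-order formulas about models with one free time variable, which stands for the current instant.

The $\mathsf P$-free parts of $\mathsf{TL}$ and $\mathsf{VL}$ are denoted by $\mathsf{TL^F}$ and $\mathsf{VL^F}$.

The truth conditions translate the nominal-free part of $\mathsf{HL}_\iota$ into $\mathsf{FO}$. Conversely, for fresh $\mathbf y$ the formula $\mathsf E\varphi:=\varphi\vee{\downarrow_{\mathbf y}}\neg\iota(\mathbf y\vee\varphi)$ says that $\varphi$ holds somewhere. Time quantifiers can therefore be written as $\mathsf E{\downarrow_{\mathbf x}}$, and atoms as $@_{\mathbf x}R(\bar x)$, $@_{\mathbf x}\mathsf F\mathbf y$ and $@_{\mathbf x}\mathbf y$. So the two languages are equally expressive.

**Abstract logics.** Let $\mathcal K$ be a class of frames. A *logic over* $\mathcal K$ is any set of objects called formulas, each with a signature, finitely many free individual variables, and a truth value at every $(M,t,v)$ with frame in $\mathcal K$. The truth value must not depend on other predicates or variables.

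A *tense extension* is a logic containing $\mathsf{TL}$ and closed under $\neg,\wedge,\exists x,\mathsf F,\mathsf P$ and renaming of predicates, with their usual effect on truth and signatures. A logic *expresses* a property of triples $(M,t,v)$ in a signature $\rho$ if it has a formula in $\rho$ that is true exactly when the property holds. We write $L\le L'$ if $L'$ expresses every formula of $L$.

A logic has *interpolation* if for every valid $\varphi\to\psi$ it has a formula $\chi$, in the common signature, such that $\varphi\to\chi$ and $\chi\to\psi$ are valid.

A formula $\delta$ *implicitly defines* $R$ if any two models that differ only in $R$, and both satisfy $\delta$ at $(t,v)$, give $R$ the same extension at $t$. A logic has the *Beth property* if in this situation $\delta\to\forall\bar x(R(\bar x)\leftrightarrow\chi)$ is valid for some $\chi$ in the remaining predicates of $\delta$. This is the local form of the property, to which Fine's counterexample applies. In a tense extension it follows from interpolation, applied to $\delta\wedge R(\bar x)\to(\delta'\to R'(\bar x))$, where $\delta'$ has a fresh $R'$ in place of $R$.

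**Example 1.** The formula ${\downarrow_{\mathbf x}}\mathsf F\forall y(@_{\mathbf x}Q(y)\to\neg Q(y))$ says that one day all who are now in power will be out of power. Fine's counterexample is an implicit definition of this condition in $\mathsf{TL}$ (see Kurucz, Wolter, and Zakharyaschev, 2023).

**Indistinguishability.** Fix a signature $\sigma$. For instants of models with the same domain, define:

- $t\sim_0s$ iff every predicate of $\sigma$ has the same extension at $t$ and $s$;
- $t\sqsubseteq_{d+1}s$ iff $t\sim_0s$ and every successor (predecessor) of $t$ is $\sim_d$-related to a successor (predecessor) of $s$;
- $t\sim_{d+1}s$ iff $t\sqsubseteq_{d+1}s$ and $s\sqsubseteq_{d+1}t$.

By induction, each $\sqsubseteq_{d+1}$ is a preorder and each $\sim_{d+1}$ is an equivalence refining $\sim_d$.

**Lemma 1.** *Let $\varphi$ be a $\mathsf{VL}$-formula in $\sigma$ of depth at most $d$. Suppose that $t\sim_dt'$, that $v,v'$ agree on individual variables, and that $v(\mathbf x)\sim_dv'(\mathbf x)$ for each $\mathbf x$ free in $\varphi$. Then $M,t,v\models\varphi$ iff $M',t',v'\models\varphi$.*

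*Proof.* We use induction on $\varphi$. Atoms are covered by $\sim_0$, and an individual quantifier receives the same witness on both sides. For $\mathsf F$ and $\mathsf P$ choose $\sim_{d-1}$-related witnesses. The stored instants remain related because $\sim_d$ refines $\sim_{d-1}$. The operators $\downarrow$ and $@$ only store or retrieve a related pair. ⊣

A *$\sigma$-bisimulation* is a non-empty relation $Z\subseteq{\sim_0}$ with the following property: if $(t,s)\in Z$, then each successor (predecessor) of either instant is paired by $Z$ with a successor (predecessor) of the other. Such a $Z$ is contained in every $\sim_d$, so it preserves closed $\mathsf{VL}$-formulas in $\sigma$.

Omitting all clauses about predecessors gives the *forward* versions of these notions. For them Lemma 1 holds for $\mathsf{VL^F}$.

## 3 Interpolation

A bisimulation between frames is an $\emptyset$-bisimulation. Its *product* is the frame on $Z$ in which $(t,s)\prec(t',s')$ iff $t\prec t'$ and $s\prec s'$. This construction comes from propositional modal logic (Marx and Venema, 1997).

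A product is a subframe of a direct product, so it preserves universal Horn conditions. It also preserves seriality. Hence the fifteen frame classes of the modal cube and the class of strict partial orders are closed under products of bisimulations, and of forward bisimulations.

**Lemma 2.** *Let $\mathcal K$ be elementary and $\varphi,\psi\in\mathsf{FO}$. Suppose that no closed $\mathsf{VL}$-formula $\chi$ in $\sigma$ makes both $\varphi\to\chi$ and $\chi\to\psi$ valid over $\mathcal K$. Then there are models $M,N$ over $\mathcal K$ with a common domain, an assignment $v$ of individuals, and a $\sigma$-bisimulation containing a pair $(t,s)$, such that $M,t,v\models\varphi$ and $N,s,v\models\neg\psi$.*

*Proof.* Let $\bar y$ list the free individual variables of $\varphi$ and $\psi$. Consider the closed $\mathsf{VL}$-formulas in $\sigma$ with free variables among $\bar y$. By compactness, those implied by $\varphi$ hold together with $\neg\psi$ at some $(N,s,w)$. By compactness again, those true at $(N,s,w)$ hold together with $\varphi$ at some $(M,t,v)$. Thus the two triples agree on all such formulas.

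Every structure in a finite language is elementarily equivalent to a countable recursively saturated one (Barwise and Schlipf, 1976). We may therefore assume that the pair $(M,N)$, with its distinguished elements, is countable and recursively saturated.

Call a formula *anchored* if it has the form $@_{\mathbf x_0}\xi$ with $\xi$ a $\mathsf{VL}$-formula in $\sigma$. Its truth does not depend on the current instant, and anchored formulas are closed under Boolean operations up to equivalence. A *match* is a pair $(g,h)$ of assignments in $M$ and $N$, defined on the same finitely many variables, which satisfy the same anchored formulas in those variables. Sending $\mathbf x_0,\bar y$ to $t,v(\bar y)$ and to $s,w(\bar y)$ gives a match, since ${\downarrow_{\mathbf x_0}}\xi$ is then closed.

Let $(g,h)$ be a match and $a$ an individual of $M$. The conditions on $b$ which make $(g[z\mapsto a],h[z\mapsto b])$ a match form a recursive type. It is finitely satisfiable: if an anchored $\zeta$ holds under $g[z\mapsto a]$, then $@_{\mathbf x_0}\exists z\zeta$ holds under $g$, and hence under $h$. So the type is realised.

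In the same way any successor of $g(\mathbf x)$ can be matched with a successor of $h(\mathbf x)$, using $@_{\mathbf x_0}@_{\mathbf x}\mathsf F{\downarrow_{\mathbf z}}\zeta$. Predecessors are handled with $\mathsf P$, and the roles of $M$ and $N$ can be exchanged.

Build an increasing sequence of matches that treats every individual of either model, and every successor and predecessor of each instant that gets assigned. Let $(g,h)$ be its union. Since equalities are preserved, $g(z)\mapsto h(z)$ is a bijection of domains, along which we identify them. The pairs $(g(\mathbf x),h(\mathbf x))$ agree on $\sigma$, because the formulas $@_{\mathbf x}R(\bar z)$ are preserved. By construction they form a $\sigma$-bisimulation. ⊣

**Theorem 3 (Interpolation).** *Let $\mathcal K$ be elementary and closed under bisimulation products. Then $\mathsf{VL}$ has interpolation and the Beth property over $\mathcal K$. The same holds for $\mathsf{VL^F}$ if $\mathcal K$ is closed under products of forward bisimulations.*

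*Proof.* Suppose that $\varphi\to\psi$ has no interpolant, and apply Lemma 2 to the common signature $\sigma$. The product of the resulting bisimulation $Z$ belongs to $\mathcal K$. At $(t',s')\in Z$, interpret the predicates of $\varphi$ as at $t'$ in $M$, and those of $\psi$ as at $s'$ in $N$. The two prescriptions agree on $\sigma$.

The first projection is a bisimulation for the signature of $\varphi$, and the second is one for the signature of $\psi$. By Lemma 1, $\varphi\wedge\neg\psi$ holds at $(t,s)$. So $\varphi\to\psi$ is not valid. For $\mathsf{VL^F}$, omit predecessors here and in Lemma 2. ⊣

Over the classes of the modal cube, $\mathsf{VL}$ is strictly weaker than hybrid logic. Indeed, the hybrid formula ${\downarrow_{\mathbf x}}\mathsf F\neg\mathbf x$ distinguishes the one-element cluster from the two-element cluster, although they are bisimilar.

## 4 Minimality

### 4.1 Marking an instant

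Fix an arbitrary class $\mathcal K$ and a tense extension $L$ with the Beth property over $\mathcal K$. The first lemma combines ten Cate's elimination of a mark with Fine's device of using both a letter and its negation as marks.

**Lemma 4.** *Let $\Theta$ be a property of triples $(M,t,v)$ depending only on a signature $\rho$ and finitely many variables, and let $p\notin\rho$ be a letter. Suppose that for both literals $q\in\{p,\neg p\}$ there are $L$-formulas $\tau_q,\varphi_q$ in $\rho\cup\{p\}$ such that:*

*(a) $\tau_q$ holds at $t$ whenever $q$ holds at $t$ alone;*

*(b) wherever $\tau_q$ holds, $q$ holds, and $\varphi_q$ is equivalent to $\Theta$.*

*Then $L$ expresses $\Theta$.*

*Proof.* Put $\delta:=(\tau_p\wedge\varphi_p)\vee(\tau_{\neg p}\wedge\neg\varphi_{\neg p})$. By (b), wherever $\delta$ holds, $p$ is equivalent to $\Theta$. So $\delta$ implicitly defines $p$, and $\delta\to(p\leftrightarrow\chi)$ is valid for some $\chi$ in $\rho$.

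Take any $(M,t,v)$. Interpret $p$ as $\{t\}$ if $\Theta$ holds there, and as $T\setminus\{t\}$ otherwise. By (a) and (b), $\delta$ then holds at $t$. Hence $\chi$ holds at $t$ iff $\Theta$ does, and neither depends on $p$. ⊣

The *distance* between two instants is the least number of steps, forward or backward along $\prec$, that connect them. Put $\langle0\rangle\varphi:=\varphi$ and $\langle n+1\rangle\varphi:=\langle n\rangle(\varphi\vee\mathsf F\varphi\vee\mathsf P\varphi)$, and let $[n]$ be the dual. Thus $\langle n\rangle$ means "somewhere within distance $n$".

Fix a signature $\sigma$, to which the relations $\sim_d$ refer. Below, $q$ and $r$ are literals whose letters lie outside $\sigma$. We say that $q$ *$(d,n)$-marks* $t$ if $q$ holds at $t$ and every $q$-instant within distance $n$ of $t$ is $\sim_d$-related to $t$. A *$(d,n)$-test* for $q$ is an $L$-formula, in $\sigma$ and the letter of $q$, which

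- holds at $t$ if $q$ holds at $t$ alone, and
- holds at $t$ only if $q$ $(d,n)$-marks $t$.

The next lemma is the core of the argument.

**Lemma 5.** *For all $d,n$ and $r$ there is a $(d,n)$-test for $r$. Moreover, $L$ expresses the property*

$$E_d^n(r):\quad\text{the current instant is }\sim_d\text{-related to an }r\text{-instant within distance }n.$$

*Proof.* We use induction on $d$, for all $n$ and $r$ at once. In each application of Lemma 4, the letter of $q$ is fresh and $\tau_q$ is a test that has already been constructed.

*Base case.* A $(0,n)$-test for $r$ is

$$r\wedge\bigwedge_{R\in\sigma}\forall\bar x\big(\langle n\rangle(r\wedge R(\bar x))\to[n](r\to R(\bar x))\big).$$

Suppose that $q$ $(0,2n)$-marks $t$ and that $s$ is within distance $n$ of $t$. The $q$-instants within distance $n$ of $s$ include $t$ and are all $\sim_0$-related to it. So $\langle n\rangle(q\wedge R(\bar x))$ holds at $s$ iff $R(\bar x)$ holds at $t$. Hence Lemma 4 yields $E_0^n(r)$ from a $(0,2n)$-test and

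$$\varphi_q:=\langle n\rangle\Big(r\wedge\bigwedge_{R\in\sigma}\forall\bar x\big(R(\bar x)\leftrightarrow\langle n\rangle(q\wedge R(\bar x))\big)\Big).$$

*Inductive step.* Assume both claims for $d$, and write $\sqsubseteq$ for $\sqsubseteq_{d+1}$. We proceed in three stages.

*Stage 1: comparing neighbours.* Let $C_{\mathsf F}^n(r)$ say that every $r$-instant within distance $n$ has a successor $\sim_d$-related to the current instant.

If $q$ $(d,2n+2)$-marks $t$ and $u$ is within distance $n+1$ of $t$, then $E_d^{n+1}(q)$ holds at $u$ iff $u\sim_dt$. So Lemma 4 yields $C^n_{\mathsf F}(r)$ from a $(d,2n+2)$-test and

$$\varphi_q:=[n]\big(r\to\mathsf F E_d^{n+1}(q)\big).$$

The mirror image $C^n_{\mathsf P}(r)$ is obtained likewise. Put

$$W^n(r):=E_0^n(r)\wedge\mathsf G\,C_{\mathsf F}^{n+1}(r)\wedge\mathsf H\,C_{\mathsf P}^{n+1}(r).$$

Let $t$ be an $r$-instant within distance $n$ of $s$. We claim:

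1. If $W^n(r)$ holds at $s$ and $s\sim_0t$, then $s\sqsubseteq t$.
2. If $r$ $(d+1,2n+2)$-marks $t$, then $W^n(r)$ holds at $s$ iff $s\sqsubseteq t$.

For (1), let $u$ be a successor of $s$. Then $t$ is within distance $n+1$ of $u$, so $t$ has a successor $\sim_d$-related to $u$. Predecessors are treated symmetrically.

For (2), the conjunct $E_0^n(r)$ holds at $s$ iff $s\sim_0t$, so one direction follows from (1). For the other, assume $s\sqsubseteq t$ and let $u$ be a successor of $s$. An $r$-instant $t'$ within distance $n+1$ of $u$ is within distance $2n+2$ of $t$. Therefore $s\sqsubseteq t\sim_{d+1}t'$, and $t'$ has a successor $\sim_d$-related to $u$. Again predecessors are symmetric.

*Stage 2: the tests.* Take the conjunction of a $(0,n)$-test for $r$ with $[n](r\to W^n(r))$. If $r$ holds at $t$ alone, this formula holds at $t$ by (2).

Conversely, suppose it holds at $t$, and let $s$ be an $r$-instant within distance $n$. Then $r$ holds at $t$, we have $s\sim_0t$, and $W^n(r)$ holds at both instants. Two applications of (1) give $s\sim_{d+1}t$. So the formula is a $(d+1,n)$-test.

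*Stage 3: the formulas $E^n_{d+1}$.* Let $B^n(r)$ hold at $t$ iff every $r$-instant $s$ within distance $n$ satisfies $s\sqsubseteq t$. By (2), Lemma 4 yields $B^n(r)$ from a $(d+1,2n+2)$-test and $\varphi_q:=[n](r\to W^n(q))$.

Now suppose that $q$ $(d+1,2n+2)$-marks $t$ and that $s$ is within distance $n$ of $t$. The $q$-instants within distance $n$ of $s$ include $t$ and are all $\sim_{d+1}$-related to it. So $B^n(q)$ holds at $s$ iff $t\sqsubseteq s$. By (2), $W^n(q)$ holds at $s$ iff $s\sqsubseteq t$. Hence Lemma 4 yields $E_{d+1}^n(r)$ from the same test and

$$\varphi_q:=\langle n\rangle\big(r\wedge W^n(q)\wedge B^n(q)\big).$$

This completes the induction. ⊣

### 4.2 The least repair

**Theorem 6 (Minimality).** *Let $\mathcal K$ be any class of frames. If a tense extension $L$ has interpolation or the Beth property over $\mathcal K$, then $\mathsf{VL}\le L$.*

*Proof.* In both cases $L$ has the Beth property. We use induction on the number of occurrences of $\downarrow$ in a closed formula, for all signatures at once. Every closed formula is built by the connectives of $\mathsf{TL}$ from atoms and closed formulas ${\downarrow_{\mathbf x}}\psi$. It suffices to treat the latter, and we may assume that $\mathbf x$ is not bound again in $\psi$.

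Let $\sigma$, $d$ and $\ell$ be the signature, depth and length of $\psi$. The *level* of an occurrence of a subformula in $\psi$ is the number of operators in whose scope it lies. For a fresh literal $q$, obtain $\psi^*$ by replacing each occurrence $@_{\mathbf x}\xi$ of level $j$ with

$$\langle2^j\rangle(q\wedge\xi^*),$$

leaving all other operators unchanged. The formula $\psi^*$ is closed and has fewer binders than ${\downarrow_{\mathbf x}}\psi$. So $L$ expresses it.

Suppose that $q$ $(d,2^\ell)$-marks $t$. We claim that each occurrence $\xi$ of level $j$ agrees with $\xi^*$ at every $(s,v)$ such that $v(\mathbf x)=t$, and $s$ and the values of all tense variables are within distance $2^j$ of $t$.

The claim is proved by induction on $\xi$. A tense operator increases the distance by at most one, and $2^j+1\le2^{j+1}$. The only other case needing an argument is $@_{\mathbf x}\xi$. The $q$-instants $s'$ within distance $2^j$ of $s$ include $t$. They lie within distance $2^{j+1}\le2^\ell$ of $t$, so they satisfy $s'\sim_dt$. At each of them $\xi^*$ agrees with $\xi$ by the induction hypothesis, and $\xi$ has the same value as at $t$ by Lemma 1. This proves the claim.

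Thus $\psi^*$ is equivalent to ${\downarrow_{\mathbf x}}\psi$ at $t$. Apply Lemma 4 with $\varphi_q:=\psi^*$ and a $(d,2^\ell)$-test from Lemma 5. ⊣

We can now state the main result.

**Theorem 7 (Least repair).** *Let $\mathcal K$ be elementary and closed under bisimulation products. Then $\mathsf{VL}$ is the least tense extension with interpolation over $\mathcal K$, and also the least with the Beth property. Up to expressive equivalence, it is the only repair all of whose formulas are first-order definable and invariant under bisimulations.*

*Proof.* The first statement combines Theorems 3 and 6. For the second, apply Lemma 2 with $\psi=\varphi$. It shows that every $\mathsf{FO}$-formula invariant under bisimulations for its signature is equivalent over $\mathcal K$ to a $\mathsf{VL}$-formula. ⊣

Kurucz, Wolter, and Zakharyaschev (2023) note that the known repairs make decidable fragments undecidable. For tense logic and $\mathsf{S5}$ this is unavoidable. A *one-variable* formula uses only the individual variable $x$ and predicates of arity at most one.

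**Corollary 8.** *Suppose that some instant of a frame in $\mathcal K$ has infinitely many successors. Let $L$ contain the one-variable $\mathsf{TL}$-formulas and be closed under $\neg,\wedge,\exists x,\mathsf F,\mathsf P$ and renaming. Assume that its formulas are computably enumerable, and that signatures and these operations are computable. If $L$ has interpolation or the Beth property over $\mathcal K$, then validity in $L$ is undecidable.*

*Proof.* On one-variable input, the proofs of Lemma 5 and Theorem 6 use only the variable $x$. So $L$ expresses all closed one-variable $\mathsf{VL}$-formulas. If validity were decidable, the explicit definitions in Lemma 4 could be found by search, and this translation would be computable.

Let $\xi$ be a classical equality-free sentence in one binary predicate $S$. Form $\xi'$ by replacing each $\exists z$ with $@_{\mathbf x}\mathsf F{\downarrow_{\mathbf z}}$, and each $S(z,z')$ with $\exists x(@_{\mathbf z}Q(x)\wedge @_{\mathbf z'}Q'(x))$. If $\mathsf F\top\wedge{\downarrow_{\mathbf x}}\xi'$ holds at $t$, then $\xi$ has a model on the successors of $t$.

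Conversely, a satisfiable $\xi$ has a model $(A,S)$ on any infinite set $A$ of successors. Let $A$ be the set of all successors of a suitable instant, and take the domain $A\times A$. At $s\in A$, let $Q$ hold of the pairs $(s,s')\in S$, and let $Q'$ hold of all pairs $(s',s)$. This satisfies the translation. Satisfiability of such sentences $\xi$ is undecidable, and the result follows. ⊣

### 4.3 Definite descriptions and linear time

Temporal descriptions provide exact marks. Lemma 5 is then not needed, and the argument is essentially ten Cate's (2005).

**Theorem 9.** *Over any class $\mathcal K$, every repair closed under $\varphi\mapsto\iota\varphi$ contains $\mathsf{FO}$. If $\mathcal K$ is elementary, the nominal-free part of $\mathsf{HL}_\iota$ is the least such repair. If $\mathcal K$ is an elementary class of strict linear orders, it is the least of all repairs.*

*Proof.* We use Lemma 4 with $\tau_q:=\iota q$. The choice $\varphi_q:=\varphi\vee\neg\iota(q\vee\varphi)$ shows that the repair is closed under $\mathsf E$.

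By Section 2, every $\mathsf{FO}$-formula can be written with $\downarrow$, $@$, $\mathsf E$, tense variables, and the connectives of $\mathsf{TL}$. Use induction on the number of binders, as in Theorem 6. For a closed ${\downarrow_{\mathbf x}}\psi$, obtain $\varphi_q$ from $\psi$ by replacing the atom $\mathbf x$ with $q$, and $@_{\mathbf x}\xi$ with $\mathsf E(q\wedge\xi)$. This proves the first statement.

Over an elementary class, $\mathsf{FO}$ has interpolation. Indeed, by compactness a valid implication needs only finitely many frame axioms. Add them to its antecedent and apply the many-sorted Craig theorem (Feferman, 1968), with both sorts and $\prec$ shared.

Finally, over strict linear orders $\iota\varphi$ is equivalent to $\varphi\wedge\neg\mathsf F\varphi\wedge\neg\mathsf P\varphi$. So every tense extension is closed under $\iota$. ⊣

**Example 2.** An elementary class need not have a least repair. Let $\mathcal K$ consist of the strict linear orders and the one-point reflexive frames. For $O\in\{\mathbb Q,\mathbb Z\}$, let $L_O$ have the formulas of $\mathsf{FO}$, read as usual on strict linear orders. At a reflexive point, evaluate them in the model over $(O,<)$ which repeats that point's structure at every instant.

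Each $L_O$ is a tense extension and inherits interpolation from $\mathsf{FO}$ over strict linear orders. Now run the proof of Theorem 9 with $\tau_q:=q\wedge\neg\mathsf Fq\wedge\neg\mathsf Pq$, which is false at reflexive points. It shows that every repair over $\mathcal K$ has a formula expressing density on strict linear orders. In a repair below both $L_{\mathbb Q}$ and $L_{\mathbb Z}$, this formula would be both true and false at a reflexive point.

### 4.4 The modal language

The proof of Theorem 6 uses $\mathsf P$ to return to a mark. Without $\mathsf P$ we use a different method, familiar from abstract model theory: we describe a copy of the model inside its own domain. In this subsection $\langle d\rangle$, $[d]$ and $\sim_d$ have their forward meanings.

**Lemma 10.** *For every closed $\theta\in\mathsf{VL^F}$ there is a $\mathsf{TL^F}$-implication $\alpha\to\beta$, valid on all frames, with the following property. Every interpolant of it, in any logic over any class, agrees with $\theta$ on the models over that class with $|T|\le|D|$.*

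*Proof.* Let $\theta$ have signature $\sigma$ and depth $d$. Take new predicates $N(y)$, $S(y,z)$, and $R^\circ(y,\bar x)$ for $R\in\sigma$. Let $\kappa$ be the conjunction of:

- $\forall\bar z(\langle d\rangle X(\bar z)\to[d]X(\bar z))$, for $X$ equal to $S$ or to some $R^\circ$;
- $[d]\forall y\big(N(y)\to\forall\bar x(R(\bar x)\leftrightarrow R^\circ(y,\bar x))\big)$, for $R\in\sigma$;
- $[d]\forall y\big(N(y)\to\mathsf G\exists z(N(z)\wedge S(y,z))\wedge\forall z(S(y,z)\to\mathsf FN(z))\big)$.

The extensions of $S$ and the $R^\circ$ at $t$ define an inner model, in which $D$ is both the set of instants and the domain. Let $\theta^\circ(y)$ be the classical formula saying that $\theta$ holds at $y$ in the inner model.

Suppose that $\kappa$ holds at $t$. Induction on $e\le d$ shows that if $s$ is reachable from $t$ in at most $d-e$ steps and $N(y)$ holds at $s$, then $s\sim_ey$. The first two items give $\sim_0$, and the first and third give the successor clauses. By Lemma 1, $\theta$ and $\theta^\circ(y)$ are equivalent at $t$ whenever $N(y)$ holds there.

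Put

$$\alpha:=\kappa\wedge\exists y(N(y)\wedge\theta^\circ(y)),\qquad\beta:=\big(\kappa\to\forall y(N(y)\to\theta^\circ(y))\big)',$$

where the prime replaces the new predicates by fresh copies. Then $\alpha\to\theta$ and $\theta\to\beta$ are valid, and the common signature of $\alpha$ and $\beta$ is $\sigma$.

If $|T|\le|D|$, give the instants distinct names in $D$. Let $N$ hold of the current instant's name, and let $S$ and the $R^\circ$ rigidly copy the model. Interpret the primed predicates in the same way. In this expansion $\alpha$, $\beta$ and $\theta$ are equivalent, so every interpolant agrees with $\theta$. ⊣

**Theorem 11.** *Let $\mathcal K$ be elementary, and let $L\subseteq\mathsf{FO}$ contain $\mathsf{TL^F}$ and be closed under Boolean operations. If $L$ has interpolation over $\mathcal K$, then $\mathsf{VL^F}\le L$. Over each class of the modal cube, $\mathsf{VL^F}$ is thus the least such logic.*

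*Proof.* Let $\theta\in\mathsf{VL^F}$ be closed and of depth $d$, and let $\chi\in L$ interpolate the implication of Lemma 10. By the Löwenheim–Skolem theorem, $\chi$ agrees with $\theta$ whenever $D$ is infinite. By compactness, there is an $m\ge1$ such that they agree whenever $|D|>m$.

If $|D|\le m$, enumerate $D$ by $y_1,\dots,y_m$. Consider the quantifier-free modal formulas of depth at most $d$ in the signature of $\theta$, with variables among $\bar y$ and those free in $\theta$. There are finitely many up to equivalence, so each class of instants agreeing on them is defined by one of them.

By the usual induction on $d$, instants of two enumerated models that agree on these formulas are $\sim_d$-related, once the domains are identified along the enumerations. By Lemma 1, $\theta$ is equivalent on enumerated models to one such formula $\varepsilon$. Therefore $\theta$ is equivalent over $\mathcal K$ to

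$$\exists\bar y\Big(\forall z\bigvee_iz=y_i\wedge\varepsilon\Big)\vee\big(\chi\wedge\text{“}|D|>m\text{”}\big),$$

which belongs to $L$. The last statement follows from Theorem 3. ⊣

## 5 Tense variables

Each additional storage operator increases expressive power (see Yanovich, 2015; Kocurek, 2018). Marx and Areces (1998) showed that interpolants may need many *individual* variables. We now show that the number of *tense* variables they need has no computable bound.

The *width* of a two-sorted formula is the largest number of time variables free in a subformula that begins with an individual quantifier. Take an $\mathsf{HL}_\iota$-formula with $k$ tense variables, and let all its nominals denote the same instant. Its translation then has width at most $k+2$, since an individual quantifier sees only the stored instants, the named instant, and the current one.

Call $(\mathbb Q,<)$, $(\mathbb Q,\le)$ and $(\mathbb Q,\mathbb Q^2)$ the *rational frames*, and fix one of them. Choose a model $M$ on it, with a countable domain and one unary predicate $Q$, such that:

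- (E1) every pattern of $Q$ and $\neg Q$ on finitely many instants is realised by infinitely many individuals;
- (E2) every such pattern on finitely many individuals is realised by a dense set of instants.

A random choice of $Q$ has both properties with probability one.

For $m\ge1$, obtain $M_m$ from $M$ by deleting the individuals that are $Q$ at all of the instants $1,\dots,m$. Then $M_m$ satisfies (E2). It also satisfies (E1) for fewer than $m$ instants: one of $1,\dots,m$ is not among them, and we may require $\neg Q$ there.

**Lemma 12.** *Suppose that two models on the same rational frame satisfy (E2), and (E1) for fewer than $m$ instants. Then tuples with the same atomic type in $<,=,Q$ satisfy the same formulas of width less than $m$.*

*Proof.* We use induction on the formula, restricting the tuples to its free variables. A witness already in one tuple is answered by its counterpart. A new instant is answered, by (E2), with an instant in the corresponding interval having the same pattern. For a new individual there are fewer than $m$ instants to respect, so (E1) supplies a new individual with the same pattern. ⊣

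**Theorem 13.** *Let $\mathcal K$ contain a rational frame. For every $k$ there is a $\mathsf{TL^F}$-implication, valid on all frames, which has no $\mathsf{HL}_\iota$-interpolant over $\mathcal K$ with at most $k$ tense variables, even if arbitrary nominals are allowed. Moreover, no computable function of the length of such implications bounds the number of tense variables needed.*

*Proof.* Let $\gamma$ be a classical sentence with a countably infinite model, in all of whose models a unary predicate $U$ has exactly $m\ge1$ elements. Take $Q,S,J$ outside its signature. Write $\mathrm{Rig}(S)$ for

$$\forall x\forall y\big((\mathsf FS(x,y)\to S(x,y))\wedge(S(x,y)\to\mathsf GS(x,y))\big),$$

and put

$$\begin{aligned}
\alpha_\gamma&:=\gamma\wedge\mathrm{Rig}(S)\wedge\forall u\big(U(u)\to\mathsf F\forall y(Q(y)\to S(u,y))\big)\wedge\forall y\exists u\big(U(u)\wedge\neg S(u,y)\big),\\
\eta&:=\mathrm{Rig}(J)\wedge\forall w\exists yJ(w,y)\wedge\mathsf G\forall w\exists w'\forall y\big(J(w',y)\to J(w,y)\wedge Q(y)\big).
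\end{aligned}$$

The sentence $\alpha_\gamma$ gives at most $m$ successors whose extensions of $Q$ have empty intersection. Applying the last conjunct of $\eta$ at each of them in turn produces a non-empty set $J(w,\cdot)$ inside that intersection. So $\alpha_\gamma\to\neg\eta$ is valid on all frames. Its common signature is $\{Q\}$.

The model $M_m$ can be expanded to satisfy $\alpha_\gamma$ at $0$: let the sets $S(u,\cdot)$, for $u\in U$, be the extensions of $Q$ at $1,\dots,m$. The model $M$ can be expanded to satisfy $\eta$ at $0$: let the sets $J(w,\cdot)$ list all finite intersections of extensions of $Q$.

Interpret all nominals as $0$. Any interpolant is then true at $0$ in $M_m$ and false at $0$ in $M$. By Lemma 12 it has at least $m-2$ tense variables. Taking $\gamma$ to say $|U|=k+3$ proves the first statement.

For the second, given a Turing machine, compute a bounded arithmetical formula $h(z)$ which has a solution in $\mathbb N$ iff the machine halts. Let $\gamma$ contain the finitely many axioms for the non-negative parts of discretely ordered rings, written relationally. Let it also say that $h$ has a least solution $z$ and that $U=\{u:u\le z\}$.

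Models of these axioms are end extensions of $\mathbb N$, so they evaluate $h$ correctly on natural numbers. If the machine halts, $\gamma$ is therefore as required above, with $m=z+1$ for the least natural solution $z$. A computable bound on the number of tense variables would bound $z$, and so decide the halting problem. ⊣

Similar models show that Theorem 6 depends on the local form of the Beth property. In the *global* form, a sentence is assumed to hold at all instants, and is required to determine $R$ at all instants. The use of homogeneous structures below is in the spirit of Sági and Shelah (2006).

**Proposition 14.** *Let $\mathcal K$ be elementary and contain a rational frame. Then some tense extension $L\subseteq\mathsf{FO}$ has the global Beth property over $\mathcal K$ but does not contain $\mathsf{VL}$.*

*Proof.* Consider finite structures with linearly ordered instants, individuals, the predicate $Q$, and a graph on the instants, such that no individual is $Q$ at both ends of an edge. They can be amalgamated by merging the orders and adding no edges or $Q$-facts. Let $M'$ be their Fraïssé limit, viewed as a model on the rational frame. It satisfies (E2), and (E1) for single instants.

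Call a formula *simple* if it is a Boolean combination of atoms $Q(x)$, $x=y$ and $\bot$. In each of $M$ and $M'$, tuples $(t,\bar a)$ satisfying the same simple formulas are conjugate under automorphisms. Hence in each model every $\mathsf{FO}$-formula in $Q$ is equivalent to a simple one.

Let $L$ consist of the $\mathsf{FO}$-formulas which, under every substitution of simple formulas for predicates, become equivalent to the same simple formula in $M$ and $M'$. By Lemma 12 with $m=2$, $L$ is a tense extension. It does not express

$${\downarrow_{\mathbf x}}\mathsf F{\downarrow_{\mathbf y}}@_{\mathbf x}\mathsf F\neg\exists z(Q(z)\wedge @_{\mathbf y}Q(z)),$$

which is true in $M'$ and false in $M$.

Suppose that a sentence $\delta\in L$ globally determines $R$. The classical Beth theorem gives a definition $\chi_0\in\mathsf{FO}$. Let $\chi$ be the conjunction of $\chi_0$ with the statement that $\delta[R/\chi_0]$ holds at all instants. This is also a definition of $R$, and we show that $\chi\in L$.

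Fix a simple substitution for the other predicates. Suppose that some $R$ makes $\delta$ globally true in one of the two models. That $R$ is defined by $\chi_0$, and so by a simple formula $\varepsilon$. As $\delta\in L$, the same $\varepsilon$ makes $\delta$ globally true in the other model, and $\chi$ is equivalent to $\varepsilon$ in both. If there is no such $R$ in either model, $\chi$ is false in both. ⊣

## 6 Conclusion

The two jobs of the hybrid machinery have different standing. Storing an instant and returning to it is forced by interpolation over every class of frames. Recognising an instant is not needed over the classes of the modal cube, so there the repair of Areces, Blackburn, and Marx can be strictly weakened. Over elementary classes of strict linear orders both are forced, and the nominal-free logic of Indrzejczak and Zawidzki has exactly the required strength.

Several questions remain open. Example 2 raises the problem of characterising the elementary classes that have a least repair, and branching time with a linear past is a natural first case. We do not know whether Theorem 11 holds without the assumption that $L$ is first-order definable. Finally, for an elementary, modally definable class of frames, does interpolation for its propositional tense logic already imply interpolation for $\mathsf{VL}$?
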